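# The Consensus Time of Diffused Q-Learning over Static and Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized Q-learning algorithm `VRDQ` of Maity, Zhu, Mitra and Heath, $N$ agents run average consensus almost to completion between successive Bellman backups. We ask how fast their Q-tables come to agree when diffusion is shorter, for instance one gossip step per backup. On every static network with lazy symmetric weights and spectral gap $1-\rho$, we prove that $O(\log^2 N/(1-\rho))$ gossip steps halve the disagreement at constant step-size. The bound holds for every MDP and discount factor, and we prove a matching lower bound. In the worst case, the maximum over actions therefore costs exactly one factor of $\log N$ over plain averaging. Time-varying networks behave differently. We construct a schedule of pairwise exchanges on which plain averaging takes $O(\log N\log\log N)$ steps, while Q-learning takes $\Omega(N^{1/3})$.

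## I. Introduction

The algorithm `VRDQ` [1] alternates a local Bellman backup with $L$ steps of gossip. Its analysis takes $L$ so large that the network acts as a central server. The topology then drops out, and static and time-varying networks receive the same guarantee.

With shorter diffusion, the two operations interact. The spectral gap describes gossip in the Euclidean norm, whereas the backup is a nonlinear contraction in the maximum norm. A backup can therefore undo the progress of the preceding gossip steps. It also cannot be treated as a small disturbance, because `VRDQ` uses a constant step-size. This raises two questions.

(i) (**Rate of Agreement**) If consensus is interrupted by backups, does the spectral gap still control the disagreement, and at what rate?

(ii) (**Role of Time Variation**) Are static and time-varying networks still equivalent?

**Related Work.** The diffusion error in [1, Lemma 2] is bounded by $O(N\bar R\rho^L/(1-\gamma))$, which is informative only once $\rho^L\lesssim 1/N$. Q-learning with one gossip step per update goes back to [2]. For such a scheme, [3, Theorem 3.4] gives a consensus error with a floor of order $\alpha\bar R\sqrt{NSA}/((1-\gamma)(1-\rho))$. This floor is present even without noise, and it is vacuous at constant step-size $\alpha$. The round bound in [4] for gossip-based fitted value iteration is proportional to the horizon $1/(1-\gamma)$. The communication bounds in [5] assume exact averaging by a server.

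Synchronization in non-Euclidean norms has been studied for coupled differential equations. The results of [6] cover line, star and complete graphs and their products. For general graphs, [7] proposes conditions based on an auxiliary tensor norm. We know of no earlier disagreement bound for `VRDQ` with short diffusion on general networks that improves on the contraction due to discounting alone.

Several ideas below have precedents. Our one-sided comparison is motivated by causal transport [8], and the removal of a time lag by shift-coupling [9]. Lemma 1 is a discrete-time form of the $L^p$ analyticity of symmetric Markov semigroups [10]. The hard MDPs are variants of the cop and drunk robber game [11].

- **Static Networks.** Theorem 1 shows that, for the disagreement, gossip replaces the horizon by an explicit network quantity. Theorem 2 shows that this quantity is sharp, both for transients and in steady state.
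- **Time-Varying Networks.** Theorem 3 shows that the mixing assumption of [1] implies no comparable bound. The consensus time can be polynomial in $N$ when the mixing time is nearly logarithmic.

## II. Notation and Problem Formulation

**Graph Model.** There are $N\ge3$ agents, indexed by $\mathcal V=[N]$. Logarithms are natural unless a base is shown.

**Assumption 1.** The mixing matrix $W$ is symmetric, stochastic, irreducible and *lazy*, meaning $W_{ii}\ge 1/2$ for all $i$.

Laziness can be enforced locally by passing to $(I+W)/2$. Let $\rho\in[0,1)$ be the second largest eigenvalue of $W$. Let $\tau$ be the least $t$ for which any two rows of $W^t$ are within total variation distance $1/4$. That distance is at most $\sqrt{N/2}\,\rho^t$, so $\tau=O(\log N/(1-\rho))$.

**MDP Model.** The MDP has $S$ states, $A$ actions, rewards $|\mathcal R|\le\bar R$, kernel $\mathcal P$ and discount factor $\gamma\in(0,1)$. For a function $V$ of the state, put $(\mathcal PV)(s,a)=\sum_{s'}\mathcal P(s'|s,a)V(s')$. The Bellman optimality operator is
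$$\mathcal T^*Q=\mathcal R+\gamma\mathcal P\max_aQ(\cdot,a).$$
It is monotone, each of its coordinates is convex, and $\mathcal T^*(Q+c)=\mathcal T^*Q+\gamma c$ for constants $c$.

**Diffused Q-Learning.** An *array* $f=(f_i)_{i\in\mathcal V}$ holds one table per agent. Mixing matrices act on the agent index, and $\mathcal T^*$ acts on each table separately. For $\alpha\in(0,1]$ and $L\ge1$, we study
$$Q_{k+1}=(1-\alpha)Q_k+\alpha W^L(\mathcal T^*Q_k+\xi_k).\tag{1}$$

`VRDQ` is the case $Q_0=0$ and $\xi_{i,k}=\mathcal T_{i,k-1}Q_{i,k}-\mathcal T^*Q_{i,k}$. Here $\mathcal T_{i,k}$ is the empirical operator that agent $i$ builds from $H$ fresh samples per state-action pair, and $\mathcal T_{i,-1}=0$. General $Q_0$ and $\xi_k$ also cover warm starts and the private rewards of [2], [3].

**The Consensus Problem.** Define
$$\operatorname{osc}(f)=\max_{i,j}\|f_i-f_j\|_\infty,\qquad D_k=\operatorname{osc}(Q_k),\qquad \beta=1-\alpha(1-\gamma).$$
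If $\xi_k=0$, then contractivity of $\mathcal T^*$ gives
$$D_{k+1}\le\beta D_k.\tag{2}$$
This holds for every stochastic mixing matrix, including the identity. We want to know how much communication improves on (2).

## III. Main Result

For a sufficiently large universal constant $C$, set
$$n_*=\begin{cases}\lceil C\tau\log N/L\rceil,&L<\tau,\\ 1,&L\ge\tau,\end{cases}\qquad\qquad \gamma_*=\gamma\,2^{-1/n_*}.$$

**Theorem 1.** *Suppose Assumption 1 holds and $\operatorname{osc}(W^L\xi_k)\le\varepsilon$ for all $k$. Then, for every MDP, every $Q_0$ and every $k\ge 0$,*
$$D_k\le 2\big(1-\alpha(1-\gamma_*)\big)^kD_0+\frac{2\varepsilon}{1-\gamma_*},$$
*where*
$$\frac1{1-\gamma_*}\le\min\Big\{\frac1{1-\gamma},\,2n_*\Big\}.$$

**Corollary 1.** *Under Assumption 1, run `VRDQ` for $K$ epochs with any $L\ge1$. Let $\nu=\max_i\sum_j(W^L)_{ij}^2$. With probability at least $1-\delta$,*
$$\max_{k\le K}D_k\le \min\Big\{\frac1{1-\gamma},\,2n_*\Big\}\cdot\frac{4\bar R}{1-\gamma}\sqrt{\frac{2\nu\log(2NSAK/\delta)}{H}}.$$

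The next result shows that neither term of Theorem 1 can be improved in general.

**Theorem 2.** *There is a universal $c>0$ with the following property. For infinitely many $N$ and every $\rho\in[7/8,1)$, there is a matrix $W$ on a 6-regular graph that satisfies Assumption 1 and has second eigenvalue $\rho$. For any $1\le L\le c\log N/(1-\rho)$, put*
$$\underline n=\frac{c\log^2N}{L(1-\rho)}.$$
*Then there is an MDP with $S=A=N$ such that, for all $\alpha$ and $\gamma$:*

*(a) With $\xi_k=0$, some $Q_0$ with entries in $[0,1]$ and $D_0\ge1/2$ gives $D_k\ge\frac12\beta^kD_0$ for all $k\le\underline n/\alpha$.*

*(b) With $Q_0=0$, some private rewards $\xi_k\equiv\xi$ with $\varepsilon=\operatorname{osc}(W^L\xi)>0$ give*
$$\lim_{k\to\infty}D_k\ge\frac\varepsilon8\min\Big\{\frac1{1-\gamma},\,\underline n\Big\}.$$

The proofs are in Section V. Three consequences are worth noting.

- **Horizon-Free Agreement.** Without perturbations, $\lceil 3n_*/\alpha\rceil$ epochs halve the disagreement. For $L\le\tau$, this is $O(\log^2N/(\alpha(1-\rho)))$ gossip steps, independently of $S$, $A$ and $\gamma$.
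- **The Price of the Maximum.** With a single action, Theorem 1 holds with $n_*=\lceil\tau/L\rceil$ (Remark 2). The extra logarithm is thus caused by control. In particular, Theorem 2 rules out any bound of the form $D_k\le\mathrm{poly}(N,S,A)\,e^{-\Omega(\alpha L(1-\rho)k)}D_0$.
- **Effect of the Diffusion Period.** On the networks of Theorem 2, with $\gamma$ near one, every $L\le c\log N/(1-\rho)$ needs the same order of gossip steps in total. Taking $L=\tau$ saves a factor of order $\log N$. This quantifies what the agents gain by finishing consensus before each backup.

**Remark 1.** These results concern disagreement. They do not assert that short diffusion preserves the $1/\sqrt{NT}$ error rate of [1]. Our lower bounds use warm starts or private rewards, and we do not claim that sampling noise alone attains them.

## IV. Q-Learning over Time-Varying Networks

Let each epoch contain one gossip step, with matrix $W_k$. Without perturbations, the recursion is
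$$Q_{k+1}=(1-\alpha)Q_k+\alpha W_k\mathcal T^*Q_k.\tag{3}$$
We impose the mixing condition of [1] on the matrices that are actually used. Write $J=\mathbf 1\mathbf 1^\top/N$.

**Assumption 2.** Each $W_k$ is doubly stochastic, and $\|W_{k+B-1}\cdots W_k-J\|_2\le\omega<1$ for all $k$.

**Theorem 3.** *Let $d\ge2$, $N=8^d$, $\alpha\in(0,1]$ and $B=3d\lceil4\alpha^{-1}\log d\rceil$. There is a periodic sequence $(W_k)$ that satisfies Assumption 2 with $\omega=N^{-1/6}$, in which each $W_k$ averages along a perfect matching with weights $1/2$. For every $\gamma\in[1/2,1)$, there are an MDP with $N+2$ states and an initial array with $D_0>0$ for which (3) gives*
$$D_k\ge\tfrac12\beta^kD_0\qquad\text{for all }k\le BN^{1/3}/27.$$

On this network, plain averaging halves the disagreement within $4B$ steps, since $\sqrt{N/2}\,\omega^4\le1/2$. For Q-learning, $N^{1/3}/27$ windows improve on (2) by at most a factor of two. Every $W_k$ is lazy and symmetric. In this example, $D_0$ is small compared with the table entries.

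For static networks, laziness cannot simply be dropped.

**Proposition 1.** *For every prime power $q$, there is a symmetric stochastic matrix on $N=q^2$ agents with $\|W-J\|_2=N^{-1/4}$ and the following property. For some MDP and some initial array with $D_0>0$, recursion (1) with $L=1$ and $\xi_k=0$ gives $D_k\ge(1-\alpha k/\sqrt N)\beta^kD_0$.*

## V. Analysis

To prove Theorem 1, we bound from one side the difference between an array $f$ and its average $W^mf$. Convexity preserves such a bound under backups. Gossip makes the lag $m$ perform a fair random walk, and the difference vanishes when the walk reaches zero.

The first two lemmas determine how large the steps of this walk can be. Assumption 1 is in force through the proof of Corollary 1, and $\lambda=\sqrt{2e\log N}$.

**Fact 1** (Bonami [12]). *For real $a,b$ and $p\ge2$,*
$$\big(\tfrac12|a+b|^p+\tfrac12|a-b|^p\big)^{2/p}\le|a|^2+(p-1)|b|^2.$$

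This also holds for complex $a,b$. The moduli determine $|a+b|^2+|a-b|^2$, so by convexity the left side is largest when the phases agree.

**Lemma 1 (Smoothness in Time).** *For all $t\ge1$, $\|W^{t-1}-W^t\|_{\infty\to\infty}\le\min\{1,\lambda/t\}$.*

*Proof.* Laziness gives $\|I-W\|_{\infty\to\infty}\le1$, which yields the first bound.

For the second, note that $P=2W-I$ is symmetric and stochastic. For $w\in\mathbb C$, let $W_w=W+w(I-W)$. For $x\in\mathbb C^N$,
$$(W_wx)_i=\sum_jP_{ij}(a_{ij}+wb_{ij}),\qquad a_{ij}=\frac{x_i+x_j}2,\quad b_{ij}=\frac{x_i-x_j}2.$$
Let $p\ge2$ and $|w|\le(p-1)^{-1/2}$. Jensen's inequality, the symmetry of $P$ and Fact 1 give
$$\begin{aligned}\|W_wx\|_p^p&\le\sum_{i,j}P_{ij}\frac{|a_{ij}+wb_{ij}|^p+|a_{ij}-wb_{ij}|^p}2\\&\le\sum_{i,j}P_{ij}\Big(\frac{|x_i|^2+|x_j|^2}2\Big)^{p/2}\le\|x\|_p^p.\end{aligned}$$
So the matrix polynomial $w\mapsto W_w^t$ has $\ell_p$ operator norm at most one on this disk. Cauchy's estimate for its derivative at zero gives
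$$\|tW^{t-1}(I-W)\|_{p\to p}\le\sqrt{p-1}.$$
Now use $\|\cdot\|_{\infty\to\infty}\le N^{1/p}\|\cdot\|_{p\to p}$ with $p=2\log N$. ∎

**Lemma 2 (Splitting a Gossip Block).** *Let $t\ge1$ and $1\le\ell\le\lceil t/(3\lambda)\rceil$. Then $W^t=M_++M_-+M_0$, where the three matrices are nonnegative, have row sums $\frac14,\frac14,\frac12$ respectively, and satisfy $M_-=M_+W^\ell$.*

*Proof.* We first show that $\|W^{t-\ell}-W^t\|_{\infty\to\infty}\le1$. For $\ell=1$, this is Lemma 1. For $\ell\ge2$, we have $\ell\le2(\ell-1)<2t/(3\lambda)$ and $t-\ell+1\ge2t/3$. Lemma 1 then bounds the norm by $\lambda\ell/(t-\ell+1)\le1$.

Hence the entrywise minimum of $W^{t-\ell}$ and $W^t$ has row sums at least $1/2$. Rescale each of its rows to sum to $1/4$, and call the result $M_+$. Then $M_+\le\frac12W^t$ and $M_+\le\frac12W^{t-\ell}$. Thus $M_-:=M_+W^\ell\le\frac12W^t$, and $M_0:=W^t-M_+-M_-$ is nonnegative. ∎

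To handle all step-sizes at once, we work with whole trajectories. Fix $K$, and write $\mathbf Q=(Q_0,\dots,Q_K)$. For $l<k$, let $w_{kl}=\alpha(1-\alpha)^{k-1-l}$. Unrolling (1) gives
$$Q_k=g_k+W^L\sum_{l<k}w_{kl}\mathcal T^*Q_l,\qquad g_k=(1-\alpha)^kQ_0+\sum_{l<k}w_{kl}W^L\xi_l.\tag{4}$$
Let $\underline g_k$ be the entrywise minimum of $g_k$ over the agents. For a single trajectory of tables $x=(x_0,\dots,x_K)$, define
$$(\Phi x)_k=\underline g_k+\sum_{l<k}w_{kl}\mathcal T^*x_l.$$

Identify $c\in\mathbb R^{K+1}$ with the trajectory whose $k$-th table is the constant $c_k$. The map $\Phi$ is monotone and coordinatewise convex, and
$$\Phi(x+c)=\Phi x+\Gamma c,\qquad\Gamma_{kl}=\gamma w_{kl}\mathbf 1\{l<k\}.$$
The matrix $\Gamma$ is nonnegative and nilpotent.

Let $\Phi$ act agent by agent on arrays of trajectories, and put $F=W^L\Phi$. For such an array $f$, let $\operatorname{osc}(f)\in\mathbb R^{K+1}$ list its oscillation at each epoch. All inequalities below are entrywise.

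Monotonicity and Jensen's inequality give, for every stochastic $M$ and every $n\ge1$,
$$f\le f'+c\ \Longrightarrow\ \Phi^nf\le\Phi^nf'+\Gamma^nc,\qquad\quad\Phi^n(Mf)\le M\Phi^nf.\tag{5}$$
The first property also yields
$$\operatorname{osc}(Ff)\le\Gamma\operatorname{osc}(f).\tag{6}$$
We further have
$$\Phi^n(W^{nL}f)\ \le\ W^L\Phi^n(W^{(n-1)L}f)\ \le\ F^nf\ \le\ W^{nL}\Phi^nf.\tag{7}$$
The first inequality in (7) is (5). The other two are equalities at $n=1$. They pass from $n$ to $n+1$ by applying the monotone map $F$ to the outer bounds and using (5).

Fix an array $f$, and write $f^{(j)}=F^jf$. For $m\ge0$, let $u_j(m)\in\mathbb R^{K+1}$ be the least vector such that
$$f^{(j)}\le W^mf^{(j)}+u_j(m).$$
Then $u_j(0)=0$, and (6) gives $u_j(m)\le\Gamma^j\operatorname{osc}(f)$. For $m\ge1$, define
$$n(m)=\Big\lceil\frac m{2L}\Big\rceil,\qquad t(m)=Ln(m),\qquad\ell(m)=\min\Big\{m,\Big\lceil\frac{t(m)}{3\lambda}\Big\rceil\Big\}.$$

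**Lemma 3 (Lag Inequality).** *For $m\ge1$, with $n=n(m)$ and $\ell=\ell(m)$,*
$$u_{j+n}(m)\le\Gamma^n\Big[\tfrac14u_j(m-\ell)+\tfrac12u_j(m)+\tfrac14u_j(m+\ell)\Big].$$

*Proof.* Write $t=t(m)$. We first check that $m-\ell\ge t-L$. This is clear if $n=1$. If $n\ge2$, then $m>2L$ and $t<m/2+L<m$. Hence $\ell\le\lceil(m-1)/3\rceil\le m/2$, while $t-L<m/2$.

Put $x=\Phi^nf^{(j)}$ and $y=\Phi^n(W^{t-L}f^{(j)})$. For every $m'\ge t-L$, (5) gives
$$x\le\Phi^n(W^{m'}f^{(j)})+\Gamma^nu_j(m')\le W^{m'-t+L}y+\Gamma^nu_j(m').\tag{8}$$

By (7) and Lemma 2, $f^{(j+n)}\le M_+x+M_-x+M_0x$. Apply (8) to these three terms with $m'=m+\ell$, $m-\ell$ and $m$, respectively. Since $M_-=M_+W^\ell$, the resulting coefficient of $y$ is
$$M_+W^{m+\ell-t+L}+M_-W^{m-\ell-t+L}+M_0W^{m-t+L}=(M_-+M_++M_0)W^{m-t+L}=W^{m+L}.$$
By (7) again, $W^{m+L}y\le W^mf^{(j+n)}$. The remaining terms carry the row sums $\frac14,\frac14,\frac12$, which proves the claim. ∎

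**Lemma 4 (Halving the Disagreement).** *Every array $f$ satisfies $\operatorname{osc}(F^{n_*}f)\le\frac12\Gamma^{n_*}\operatorname{osc}(f)$.*

*Proof.* Multiplication by $W^\tau$ shrinks oscillations by a factor of at least four. This settles the case $L\ge\tau$. Assume $L<\tau$, and put $c=\operatorname{osc}(f)$.

**The lag walk.** Consider a Markov chain on $\{0,1,\dots\}$ that is absorbed at zero. From $m\ge1$ it pays cost $n(m)$. It then moves to each of $m\pm\ell(m)$ with probability $1/4$, and otherwise stays. Let $p_j(m)$ be the probability that the total cost exceeds $j$ when the chain starts at $m$. We claim that
$$u_j(m)\le p_j(m)\,\Gamma^jc.\tag{9}$$
This is clear if $m=0$. It is also clear if $j<n(m)$, since then $p_j(m)=1$. The remaining cases follow from Lemma 3 by induction on $j$.

**Bounding the cost.** Start the chain at $\tau$. It is a nonnegative martingale, so it reaches $[9\tau,\infty)$ with probability at most $1/9$. Define
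$$\Psi(m)=\frac{864\lambda^2}L\sqrt{\tau m}+4\cdot\mathbf 1\{m>0\}.$$
Neither term increases in expectation. We show that, from any $0<m<9\tau$, the expected decrease of $\Psi$ is at least $n(m)$.

If $\ell(m)=m$, then $n(m)=1$ by the first paragraph of the proof of Lemma 3. The chain is absorbed with probability $1/4$, so the second term of $\Psi$ supplies the decrease.

Otherwise, $\ell\ge t/(3\lambda)$ and $t\ge m/2$. For $z\in[0,1]$, we have $\sqrt{1+z}+\sqrt{1-z}\le2-z^2/4$. So the expected decrease of $\sqrt m$ is at least
$$\frac{\ell^2}{16m^{3/2}}\ge\frac t{288\lambda^2\sqrt m}\ge\frac{Ln(m)}{864\lambda^2\sqrt\tau}.$$

The expected cost paid before leaving $(0,9\tau)$ is therefore at most $\Psi(\tau)$. For $j=\lceil8\Psi(\tau)\rceil$, Markov's inequality gives $p_j(\tau)\le\frac19+\frac18<\frac14$.

**From one side to two.** Let $z$ be the entrywise maximum of $f^{(j)}$ over the agents, viewed as an array with identical components. By (9),
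$$f^{(j)}\le W^\tau f^{(j)}+\tfrac14\Gamma^jc.$$
Also, $\operatorname{osc}(W^\tau f^{(j)})\le\frac14\Gamma^jc$. Together these give $z\le W^\tau f^{(j)}+\frac12\Gamma^jc$.

Let $b=\lceil\tau/L\rceil$. Multiplying by $W^{bL-\tau}$ gives $z\le W^{bL}f^{(j)}+\frac12\Gamma^jc$. Now (5), (7) and $f^{(j)}\le z$ imply
$$\Phi^bz-\tfrac12\Gamma^{j+b}c\ \le\ \Phi^b(W^{bL}f^{(j)})\ \le\ f^{(j+b)}\ \le\ \Phi^bz.$$
The array $\Phi^bz$ is the same for all agents, so $\operatorname{osc}(f^{(j+b)})\le\frac12\Gamma^{j+b}c$. Finally, $j+b\le n_*$ if $C$ is large enough, and (6) extends the bound to $n_*$. ∎

*Proof of Theorem 1.* Define $b\in\mathbb R^{K+1}$ by $b_k=(1-\alpha)^kD_0+\sum_{l<k}w_{kl}\varepsilon$. Since $\operatorname{osc}(g_k)\le b_k$, equation (4) gives $F\mathbf Q\le\mathbf Q\le F\mathbf Q+b$. Iterating,
$$F^{n_*}\mathbf Q\le\mathbf Q\le F^{n_*}\mathbf Q+\sum_{j<n_*}\Gamma^jb.$$
By Lemma 4, the vector $\mathbf D=(D_0,\dots,D_K)$ satisfies
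$$\mathbf D\le\tfrac12\Gamma^{n_*}\mathbf D+\sum_{j<n_*}\Gamma^jb.$$
Put $\kappa=2^{-1/n_*}$. Since $\Gamma$ is nonnegative and nilpotent, repeated substitution gives
$$\mathbf D\le\sum_{j\ge0}2^{-\lfloor j/n_*\rfloor}\Gamma^jb\le2y,\qquad y:=\sum_{j\ge0}(\kappa\Gamma)^jb.$$
The identity $y=b+\kappa\Gamma y$ says that $y_0=D_0$ and
$$y_{k+1}=(1-\alpha+\alpha\gamma_*)y_k+\alpha\varepsilon.$$
Solving this recursion proves the bound on $D_k$, as $K$ was arbitrary. The last assertion follows from $1-2^{-x}\ge x/2$ on $[0,1]$. ∎

*Proof of Corollary 1.* The perturbation $\xi_0$ is common to all agents, so it has zero oscillation. By induction, all entries of $Q_k$ are at most $\bar R/(1-\gamma)$ in absolute value.

For $k\ge1$, the array $Q_k$ is independent of the samples of epoch $k-1$. Given $Q_k$, the entry $(W^L\xi_k)_i(s,a)$ is a sum of $NH$ independent centered terms. Each term from agent $j$ ranges over an interval of length at most $2(W^L)_{ij}\bar R/((1-\gamma)H)$. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$,
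$$\operatorname{osc}(W^L\xi_k)\le\frac{2\bar R}{1-\gamma}\sqrt{\frac{2\nu\log(2NSAK/\delta)}H}\qquad\text{for all }k<K.$$
Apply Theorem 1 on this event, with $D_0=0$. ∎

**Remark 2.** With one action, $\Phi$ is affine, so $F^n=W^{nL}\Phi^n$ and Lemma 4 holds with $n_*=\lceil\tau/L\rceil$. In general, the proof of Theorem 1 uses only the three properties of $\mathcal T^*$ listed in Section II. It therefore covers entropy-regularized backups. It also covers the scheme $Q_{k+1}=W((1-\alpha)Q_k+\alpha\mathcal T^*Q_k)$: take step-size one and the operator $(1-\alpha)I+\alpha\mathcal T^*$.

We turn to the lower bounds. In each, the MDP state is a pursuer moving on the communication graph, and agent $i$ values states close to $i$. The pursuer is fast enough to stay near a gossip random walk, but too slow to catch one from far away.

**Fact 2** (Lubotzky, Phillips and Sarnak [13]). *For infinitely many $N$, there is a connected 6-regular graph on $N$ vertices with girth $g\ge\frac23\log_5N$ and second largest adjacency eigenvalue at most $2\sqrt5$.*

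*Proof of Theorem 2.* Take a large graph from Fact 2, with simple random walk matrix $P$. The spectral gap of $P$ exceeds $1/4$. So there is $\theta\le4(1-\rho)\le1/2$ such that $W=(1-\theta)I+\theta P$ has second eigenvalue $\rho$. Set
$$r=\lfloor g/4\rfloor-1,\qquad v=\frac{2\theta}3,\qquad\eta=\frac{5L\theta}{2r^2}.$$
For small $c$ and large $N$, we have $Lv\le r$, $\eta\le1/4$ and $\underline n\le1/(16\eta)$.

Let $\phi(x)=\frac12(1+\cos(\pi(x-1)/r))$ on $[1,r+1]$. Extend it by $1$ on the left and by $0$ on the right. Its derivative is $5/r^2$-Lipschitz, so every bounded random variable $Z$ satisfies
$$|\mathbb E\phi(Z)-\phi(\mathbb EZ)|\le\frac{5\operatorname{Var}Z}{2r^2}.\tag{10}$$
For $b\in[0,r]$, put $\psi_b(i,s)=\phi(\operatorname{dist}(i,s)-b)$.

**Gossip shifts the profile inward.** For $v\le b\le r$, we claim that
$$\|W\psi_b-\psi_{b-v}\|_\infty\le\frac{5\theta}{2r^2}.$$
Both functions equal $1$ at distance zero, and both vanish at distances at least $2r+2$. At any other distance, the girth bound implies that $i$ has one neighbor closer to $s$ and five farther from it. One step of $W$ then changes the distance with mean $v$ and variance at most $\theta$, so (10) proves the claim. Applying it $L$ times gives
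$$\|W^L\psi_{Lv}-\psi_0\|_\infty\le\eta.\tag{11}$$

**The backup shifts it outward.** Let the states and actions both be $\mathcal V$, with zero rewards. Let $X\in\{\lfloor Lv\rfloor,\lceil Lv\rceil\}$ be random with mean $Lv$, so that $\operatorname{Var}X\le Lv\le L\theta$. Under action $a$, the state $s$ moves $\min\{X,\operatorname{dist}(s,a)\}$ edges along a fixed shortest path toward $a$.

The distance to $i$ falls by at most $X$, and the action $a=i$ reduces it as much as possible. Hence
$$\max_a(\mathcal P\psi_0)_i(s,a)=\mathbb E\,\phi(\operatorname{dist}(i,s)-X).$$
By (10), this is within $\eta$ of $\psi_{Lv}(i,s)$.

Put $Y=\mathcal P\psi_{Lv}$ and $Q^\circ=W^LY$. The operators $W$ and $\mathcal P$ act on different indices, so (11) gives $\|Q^\circ-\mathcal P\psi_0\|_\infty\le\eta$. Therefore
$$\|\mathcal T^*Q^\circ-\gamma Y\|_\infty\le2\gamma\eta.\tag{12}$$
At $(s,a)=(i,i)$, the array $\mathcal P\psi_0$ equals $1$ for agent $i$ and $0$ for an agent at distance $r+1$. Thus $\operatorname{osc}(Q^\circ)\ge1-2\eta\ge1/2$.

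**Part (a).** Take $Q_0=Q^\circ$. The update map is positively homogeneous and $\beta$-Lipschitz. By (12) and $\gamma\le\beta$, it sends $Q^\circ$ to within $2\alpha\beta\eta$ of $\beta Q^\circ$. Induction gives
$$\|Q_k-\beta^kQ^\circ\|_\infty\le2k\alpha\eta\beta^k.$$
So $D_k\ge\beta^k(D_0-4k\alpha\eta)\ge\frac12\beta^kD_0$ whenever $k\le1/(16\alpha\eta)$.

**Part (b).** Take $\xi=Y-\mathcal T^*Q^\circ$. Then $Q^\circ$ is the fixed point of the contraction (1), so $\lim_kD_k\ge1/2$. Theorem 1 forces $\varepsilon>0$, and (12) gives $\varepsilon\le2(1-\gamma+2\eta)$. Hence
$$\lim_kD_k\ge\frac\varepsilon{4(1-\gamma+2\eta)}\ge\frac\varepsilon8\min\Big\{\frac1{1-\gamma},\,\underline n\Big\}.\qquad∎$$

*Proof of Theorem 3.* Put $q=2^d$ and $h=\lceil4\alpha^{-1}\log d\rceil$.

**The network.** An agent is a triple $(x,y,z)\in\mathbb F_q^3$. View it as the point $(x,y)$ together with the line of slope $z$ through that point. Fix a basis $e_1,\dots,e_d$ of $\mathbb F_q$ over $\mathbb F_2$. Two kinds of phase alternate:

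- A *turning phase* uses the maps $(x,y,z)\mapsto(x,y,z+e_l)$ for $l=1,\dots,d$. Its *classes* are the sets of agents with a common point.
- A *sliding phase* uses the maps $(x,y,z)\mapsto(x+e_l,y+ze_l,z)$ for $l=1,\dots,d$. Its classes are the sets of agents with a common line.

Each map is an involution without fixed points, and it is used for $h$ consecutive epochs. Let $\sigma_k$ be the map used in epoch $k$, and put $W_k=(I+\sigma_k)/2$.

The product of the $W_k$ over a phase is exact averaging within its classes. Call these projections $\Pi_1$ (turning) and $\Pi_2$ (sliding). On functions of the point, $\Pi_1\Pi_2\Pi_1$ moves to a uniform point on a uniform non-vertical line through the current point. Its kernel is
$$\frac1q\mathbf 1\{(x,y)=(x',y')\}+\frac1{q^2}\mathbf 1\{x\ne x'\}.\tag{13}$$
This equals global averaging plus $(I-E)/q$, where $E$ averages over vertical lines. Hence $\|\Pi_1\Pi_2-J\|_2=\|\Pi_2\Pi_1-J\|_2=q^{-1/2}$. Every window of $B=3dh$ epochs contains two complete consecutive phases, so Assumption 2 holds with $\omega=N^{-1/6}$.

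**The MDP.** The pursuer must be restricted to the current matching, although the MDP is stationary. We let it report the epoch, and we make truthful reports optimal.

Set $K=dh\lceil q/9\rceil\ge BN^{1/3}/27$ and $\zeta=1/(10K)$. The states are $\mathcal V\cup\{\top,\bot\}$, where $\top$ and $\bot$ are absorbing with zero reward. The actions are the pairs $(t,b)\in\{0,\dots,K\}\times\{0,1\}$. At $s\in\mathcal V$, action $(t,b)$ earns $-\gamma\zeta\beta^{2t}/2$. It leads to $\sigma_t^b(s)$ with probability $1-\zeta$, to $\top$ with probability $\zeta\beta^t$, and otherwise to $\bot$. Here $\sigma_t^0$ is the identity.

If $Q_0=\mathcal R+\gamma\mathcal PU_0$, then (3) gives $Q_k=\mathcal R+\gamma\mathcal PU_k$ for all $k$, where
$$U_{k+1}=(1-\alpha)U_k+\alpha W_k\max_aQ_k(\cdot,a).\tag{14}$$
Choose $U_0(i,\top)=1$, $U_0(i,\bot)=0$, and $U_0(i,s)=\varepsilon_0\mathbf 1\{i=s\}$ for $s\in\mathcal V$, where
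$$\varepsilon_0=\frac\zeta2\min_{0\le t<t'\le K}(\beta^t-\beta^{t'})^2>0.$$
Then $U_k(i,\top)=\beta^k$ and $U_k(i,\bot)=0$. So for $s\in\mathcal V$,
$$Q_{i,k}(s,(t,b))=\gamma(1-\zeta)U_k(i,\sigma_t^bs)+\frac{\gamma\zeta}2\Big[\beta^{2k}-(\beta^t-\beta^k)^2\Big].\tag{15}$$

Put $\tilde\beta=1-\alpha+\alpha\gamma(1-\zeta)$ and $\tilde\alpha=\alpha\gamma(1-\zeta)/\tilde\beta\ge\alpha/4$. We claim that, for $k\le K$ and $s\in\mathcal V$,
$$U_k(i,s)=c_k+\varepsilon_0\tilde\beta^kf_k(i,s).$$
Here $c_k$ is a scalar, $f_k$ takes values in $[0,1]$, $f_0(i,s)=\mathbf 1\{i=s\}$, and
$$f_{k+1}(i,s)=(1-\tilde\alpha)f_k(i,s)+\tilde\alpha\sum_j(W_k)_{ij}\max_{s'\in\{s,\sigma_ks\}}f_k(j,s').\tag{16}$$
Indeed, the claim at $k$ implies that $U_k$ varies by at most $\varepsilon_0$ on $\mathcal V$. The maximum in (15) is then attained at $t=k$, and (14) gives the claim at $k+1$. In particular, (15) yields
$$D_k=\tilde\beta^k\operatorname{osc}(f_k)\,D_0.$$

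**The pursuer rarely catches up.** By (16), $f_k(i,i)=1$ for all $k$. For the other entries, fix a phase and one of its classes $\mathcal C$. Put $\bar f_k(i)=\max_{s\in\mathcal C}f_k(i,s)$. The matchings of the phase preserve $\mathcal C$, so during the phase
$$\bar f_{k+1}\le\big((1-\tilde\alpha)I+\tilde\alpha W_k\big)\bar f_k.$$

Let $M$ be the product of these stochastic matrices over the phase. The $h$ uses of a matching $\sigma$ contribute the factor $\frac{1+\mu}2I+\frac{1-\mu}2\sigma$, where $\mu=(1-\tilde\alpha)^h\le1/d$. Distinct subsets of the $d$ matchings send an agent to distinct members of its class. So row $i$ of $M$ is supported on the class of $i$, and its entries are at most $2^{-d}(1+1/d)^d\le3/q$.

Let $\Delta_n$ be the largest value of $f_k(i,s)$ at the end of phase $n$, over $i,s$ in different classes of that phase. Then $\Delta_1=0$. Two distinct points lie on at most one line, and two distinct lines share at most one point. So, for distinct classes $\mathcal C',\mathcal C$ of phase $n$, at most one $j\in\mathcal C'$ shares a class of phase $n-1$ with a member of $\mathcal C$. It follows that
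$$\Delta_n\le\Delta_{n-1}+3/q.$$

Thus $\Delta_{\lceil q/9\rceil}\le1/3$, and $\operatorname{osc}(f_K)\ge2/3$. Since $\tilde\beta^K\ge(1-\zeta)^K\beta^K\ge0.9\,\beta^K$, we obtain $D_K\ge\frac12\beta^KD_0$. By (2), $D_k/\beta^k$ is nonincreasing, which covers all $k\le K$. ∎

*Proof of Proposition 1.* Join $(x,y),(x',y')\in\mathbb F_q^2$ when $y+y'=xx'$, allowing loops. Let $W$ be the adjacency matrix divided by $q$. Then $W^2$ is the kernel (13), so $\|W-J\|_2=q^{-1/2}$. Distinct vertices have at most one common neighbor.

Let the states be the vertices. Each action moves the state to a chosen neighbor, with zero reward. Take $Q_0=\gamma\mathcal PU_0$ with $U_0(i,s)=\mathbf 1\{i=s\}$.

By (14), $U_k=\beta^kf_k$. Here $f_k$ obeys (16) with $\tilde\alpha=\alpha\gamma/\beta\le\alpha$ and with the maximum taken over the neighbors of $s$. The diagonal of $f_k$ stays equal to one. Its largest off-diagonal entry grows by at most $\alpha/q$ per epoch. Hence
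$$D_k=\beta^k\operatorname{osc}(f_k)D_0\ge(1-\alpha k/q)\beta^kD_0.\qquad∎$$

## VI. Conclusion

With short diffusion and constant step-size, the worst-case consensus time of diffused Q-learning on static lazy symmetric networks is $\Theta(\log^2N/(1-\rho))$ gossip steps. On rapidly mixing time-varying networks, it can be polynomial in $N$. For agreement, the equal treatment of the two settings in [1] thus depends on long diffusion between backups. It remains open whether independent sampling noise alone can produce these slow modes in MDPs of polynomial size.
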